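# tsieve: Linear-Time Interactive Proofs without Commitments for Wide Vector Programs and Unique Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof systems for language models, such as zkLLM, verify rounding and table lookups by committing cryptographically to auxiliary tensors as large as the activations. We show that these commitments can be removed while the prover stays linear and the communication per instruction is polylogarithmic.

Consider a program of $L$ vector instructions, which may be elementwise word operations, data-dependent gathers and scatters, prefix sums or integer matrix products. Let $W$ be the total length of all operands and results. Assume that words have $O(\log W)$ bits and that the program is *wide*, meaning $L\le W^{1-\Omega(1)}$. We give an interactive proof whose prover takes $O(W)$ word-RAM time beyond computing the matrix products. Its communication is $L\cdot\mathrm{polylog}\,W$, and its soundness error is $1/\mathrm{poly}(W)$ against unbounded provers.

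The main tool, `tsieve`, also gives batch verification with a linear-time prover. Suppose that $D$ statements have unique witnesses, checked by an arithmetic circuit of size $s$ over a field of sufficiently large size $\mathrm{poly}(D)$. Given the witnesses, they can be proved with $O(Ds)$ operations and $s\cdot\mathrm{polylog}\,D$ field elements of communication. All results are asymptotic.

## 1 Introduction

An auditor who queries a hosted language model needs evidence that the answer came from the agreed model. Sun, Li and Zhang [1] showed that such evidence can be produced for models with billions of parameters. Their system, zkLLM, uses the sumcheck protocol for matrix products and lookup arguments for non-arithmetic operations. The prover's cost is linear in the tensors involved.

The lookups require commitments to digits, remainders, inverses and multiplicities. Later systems share this feature. Sable [2] commits to about $6\times10^{11}$ field elements for one 16,384-token sequence through a 32-billion-parameter model. These commitments make soundness depend on cryptography, even when the model is public.

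Arithmetic alone needs no commitments. The GKR protocol [3] is unconditionally sound and has a linear-time prover for arithmetic circuits [4, 5]. Real programs, however, also round, compare, divide and follow pointers. Simulating these operations by circuits costs logarithmic factors, and a bit-level simulation forfeits the fast check for matrix products. The unconditionally sound system SafetyNets [6] accordingly supports only polynomial activations.

We obtain a linear-time prover, polylogarithmic communication per instruction and unconditional soundness together. Our contributions are as follows.

- **Batch verification in linear time (Theorem 7.5).** Over a sufficiently large field, `tsieve` proves $D$ unique-witness statements within a constant factor of the field operations needed to check their witnesses. The communication is the size of one checking circuit times $\mathrm{polylog}\,D$. Earlier protocols with polylogarithmic dependence on $D$ guarantee a polynomial-time prover [9, 10].
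- **Lookups without commitments (Section 5).** For $O(\log W)$-bit words, `tdigits` verifies digit decompositions and `tindex` verifies data-dependent addressing. On vectors of length $W^{\Omega(1)}$, both cost $O(1)$ operations per word and polylogarithmic communication.
- **Constant overhead for wide vector programs (Theorem 7.6, Corollary 7.7).** This covers concurrent-read, exclusive-write PRAMs with linear memory and polynomially many steps. It also covers fixed-point transformers whose tables are no longer than the tensors they act on.

The polylogarithmic factors are large, and we make no claim of practical speed. The protocols are interactive and are not zero-knowledge by themselves.

## 2 Technical overview

Let $X$ be a batch of inputs, one per row, and let $Y$ be its auxiliary data, such as the binary digits of $X$. We want to turn a false claim about $Y$ into a false claim about $X$. Sumcheck can test the relation between them, but only after the prover is bound to some $Y^*$.

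Following [7], the prover sends a short linear checksum of $Y$. At most one matrix near the true $Y$ has this checksum, so a cheating prover has two options.

1. It can act according to that nearby matrix. It is then bound, and the test catches it.
2. It can make claims that no nearby matrix satisfies. Random folding, as in [9], then exposes a false claim about half of the rows, and we recurse.

Three further ingredients make this linear-time.

First, we use a checksum computable with $O(1)$ additions per entry. Each row holds polylogarithmically many instances, and the columns are combined before folding. Every expensive step, including soundness amplification, therefore runs on a much shorter vector.

Second, the checksum is a shallow circuit of integer additions. It can process all the bits of a word in parallel, at constant cost per word.

Third, the checksum detects sparse errors in *every* abelian group. A lookup reduces to evaluating $\prod_j r_j^{x_j}(1-r_j)^{1-x_j}$ on the bits $x$ of each address. As in the exponentiation step of zkLLM, sums in the exponent become products. The multiplicative checksum of these values is thus determined by the additive checksum of the address bits. This replaces the multiplicity vector of a lookup argument.

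## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{0,\dots,n-1\}$. Lengths are powers of two, and indices are identified with bit strings. For a matrix $Y\in\mathbb F^{n\times m}$ with rows $Y_i$, let

$$\widetilde Y(r)=\sum_{i\in[n]}\mathrm{eq}(r,i)\,Y_i,\qquad \mathrm{eq}(r,i)=\prod_j r_j^{i_j}(1-r_j)^{1-i_j}.$$

A vector is a matrix with one column. For a bit string $\theta$, the point $r\oplus\theta$ has $1-r_j$ in place of $r_j$ wherever $\theta_j=1$. A *pass* over $Y$ is a multiplication of $Y$ by a vector, on either side.

### 3.2 Vector programs

A word is an integer in $[2^w]$. A *vector program* is a public list of $L$ instructions, each creating a vector of words of a specified length:

- an input, a constant vector, or the vector $(0,1,2,\dots)$;
- an elementwise sum, difference, product, integer quotient, comparison, shift or bitwise Boolean operation;
- a *gather*, $y_i=x_{a_i}$;
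- a *scatter*, $y_j=\sum_{i:\,a_i=j}x_i$;
- a prefix sum;
- a matrix product, or a batch of equally shaped matrix products.

Results are reduced modulo $2^w$, and addresses modulo the length of the addressed vector. A zero divisor is replaced by one. Some vectors are designated as outputs.

The *size* $W$ is the sum, over all instructions, of the lengths of the operands and the result. A gather is thus charged for its whole source, and a matrix product only for its three matrices. We assume $\log W\le w=O(\log W)$.

### 3.3 Settings and security assumptions

The verifier $\mathcal V$ uses public coins, and a cheating prover $\mathcal P$ is unbounded. An *operation* is a word-RAM operation, a field operation, or a conversion between words and field elements.

In the constructions, $\lambda$ is a sufficiently large power of two and all lengths are at most $2^\lambda$. The field has at least $2^{C\lambda}$ elements for a large constant $C$. For vector programs it is a prime field, so the integers we handle do not wrap around. A probability is *small* if it is at most $\mathrm{poly}(\lambda)2^{-\lambda}$. We fix

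$$t=4\lambda,\qquad k=32t^2.$$

### 3.4 Claims and the sumcheck protocol

A *claim* on $Y$ is a statement $\widetilde Y(r)=v$. A vector $c$ is *explicit* if $\mathcal V$ can evaluate $\widetilde c$ in $\mathrm{poly}(\lambda)$ operations. A *weighted claim* is a statement $c^\top Y=v$ with $c$ explicit.

A *reduction* turns statements into claims without $\mathcal V$ reading the matrices. With the honest prover, true statements yield true claims. For any matrices fixed in advance that violate an initial statement, some resulting claim is violated, except with small probability. Throughout, rejection counts as producing a violated claim.

We use three standard reductions.

**Sumcheck** [11, 4]. Let $g$ have constant degree and be computable in $O(m)$ operations, and let $c$ be explicit. The statement $\sum_i c_i\,g(Y_i)=v$ reduces to a claim on $Y$ at a uniformly random point. Given the table of $c$, the prover uses $O(nm)$ operations. The communication is $O(m+\log n)$.

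**Changing columns.** For a public matrix $M$, a claim on $YM$ reduces to a claim on $Y$: the prover sends $\widetilde Y(r)$ and $\mathcal V$ checks consistency. A claim on $Y$ reduces to one on $Y\gamma$ for random $\gamma$. Similarly, claims pass in both directions between a vector and its reshaping as a matrix.

**Merging.** Any $q$ weighted claims on $Y$ reduce to one claim. Take random combinations of the claims and of the columns, run sumcheck, and change columns back. This costs two passes and $O(qn)$ operations, plus tabulating the weights.

## 4 `tsieve`: unique witnesses without commitments

### 4.1 A checksum for every abelian group

**Lemma 4.1.** For each length $n$ there is a nonnegative integer matrix $H_n$ with $n$ columns and the following properties.

1. It has $\mathrm{poly}(\lambda)$ rows, all explicit, with entries at most $\mathrm{poly}(\lambda)$.
2. For every abelian group $\mathbb G$ and every nonzero $e\in\mathbb G^n$ with at most $4t$ nonzero entries, $H_ne\ne0$.
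3. For $e\in\mathbb F^n$, computing $H_ne$ takes $O(n)+\mathrm{poly}(\lambda)$ operations.
4. The same time bound holds for $H_nY$ when each row of $Y$ consists of $O(\log W)$ bits packed into $O(1)$ words.

*Proof.* Let $K$ have a row for each pair $(q,a)$, where $q$ is among the first $4t\lambda$ primes and $a\in[q]$. This row is the indicator of $\{j:j\equiv a\bmod q\}$. Pad with zero rows to a power of two $\kappa=\mathrm{poly}(\lambda)$. Each row is explicit, by dynamic programming over the bits of $j$ with the residue as state.

Take at most $4t$ indices and choose one of them. Its differences from the others have fewer than $4t\lambda$ prime factors in total. Hence some row of $K$ contains the chosen index and none of the others.

We next use the lossless expanders of [12]. There are constants $\Delta,\delta>0$ such that, for every large power of two $N$, the following graph can be built in $\mathrm{poly}(N)$ time. It is bipartite, with $N$ left vertices of degree $\Delta$ and $N/4$ right vertices. Every nonempty left set $S$ with $|S|\le\delta N$ has more than $\Delta|S|/2$ neighbours.

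Some right vertex therefore receives exactly one edge from $S$. This stays true when right vertices are split into pieces of degree at most $4\Delta$. There are at most $N/2$ pieces, so after padding we have an $(N/2)\times N$ adjacency matrix $A_N$. Over any abelian group, $A_N$ maps nonzero vectors of weight at most $\delta N$ to nonzero vectors. It multiplies the weight by at most $\Delta$.

Let $J=\log(\kappa\lambda)$, and let $b=\mathrm{poly}(\lambda)$ be the least power of two above $4t(2\Delta)^J/\delta$. Let $E$ be the composition of the $J$ layers $A_b,A_{b/2},\dots$. Since $4t\Delta^j\le\delta b/2^j$ for $j\le J$, the map $E$ kills no nonzero vector of weight at most $4t$.

For $n\le b$, let $H_n$ be the identity. Otherwise let $H_n=K\otimes E$, which applies $E$ within each block of length $b$ and then $K$ across blocks. Property 1 follows. For property 2, each nonzero block stays nonzero under $E$, and $K$ isolates one of them. For property 3, the layers of $E$ shrink geometrically, and $K$ acts on only $n/(\kappa\lambda)$ values.

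For property 4, the entries after $j\ge1$ layers have $O(j)$ bits. Store each row as $O(j)$ bit planes, each occupying $O(1)$ words. Ripple-carry addition of two rows then takes $O(j)$ bitwise operations. The layers cost $\sum_jO(jn/2^j)=O(n)$ in total. Unpacking and applying $K$ costs $O(\kappa\lambda)$ for each of the $n/(\kappa\lambda)$ remaining rows. ∎

Two matrices are *near* if they differ in at most $t$ rows. A *tagged claim* $(\sigma,r,v)$ on $Y$ asserts both $H_nY=\sigma$ and $\widetilde Y(r)=v$. It is *far* if no matrix near $Y$ satisfies it. By Lemma 4.1, at most one matrix near $Y$ has a given checksum.

### 4.2 Folding

**Protocol 1 (`fold`).** The input is a tagged claim on a vector $y$ of length $n$.

1. $\mathcal V$ sends a random shift $\theta\in[n/2]$. Let $G$ be the two-column matrix with rows $G_i=(y_{(0,i)},\,y_{(1,i\oplus\theta)})$.
2. $\mathcal P$ sends $\sigma'=H_{n/2}G$.
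3. The input is a list of weighted claims on $y$, and hence on the entries of $G$. The parties merge and reshape them into a claim $\widetilde G(r)=v$.
4. $\mathcal V$ sends a random $\gamma\in\mathbb F^2$. The output is the tagged claim $(\sigma'\gamma,r,v\gamma)$ on $G\gamma$.

The weights in step 3 are explicit. After rearrangement, a weight $c$ has extension $(1-z)\,\widetilde c(0,r)+z\,\widetilde c(1,r\oplus\theta)$.

Suppose we fold $d=\log(n/k)$ times, with shifts $\theta_j$ and coefficient pairs $\gamma_j$. Entry $g\in[k]$ of the result is

$$\sum_{u\in\{0,1\}^d}\Big(\prod_{j=1}^d\gamma_{j,u_j}\Big)\,y_{\pi(g,u)}.\tag{1}$$

Here $\pi(g,u)=i_0$, where $i_d=g$ and $i_{j-1}=(u_j,\ i_j\oplus u_j\theta_j)$. The map $\pi$ depends only on the shifts.

### 4.3 The main protocol

Let $\mathcal X\subseteq\mathbb F^{m_0}$, and let $R\subseteq\mathcal X\times\mathbb F^m$ be a relation with at most one witness for each $x\in\mathcal X$. Let $f(x)$ be that witness, or $0$ if there is none. For a matrix $X$ with rows in $\mathcal X$, apply $f$ row by row.

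A *test* for $R$ is a protocol, defined for every number of rows, that outputs one claim on $X$ and one on the witness matrix. It must meet two conditions.

- If every row has a witness and the prover is honest, the claims hold for $X$ and $f(X)$.
- Suppose $Y^*$ is fixed in advance, is near $f(X)$, and has $(X_i,Y^*_i)\notin R$ for some $i$. Then $(X,Y^*)$ violates one of the claims, except with small probability.

**Protocol 2 (`tsieve`).** The input is a claim on $Y=f(X)$, which has $n$ rows. The output is a claim on $X$.

1. If $n\le k$, then $\mathcal P$ sends $X$ and $Y$. The verifier checks $R$ and the input claim on the received matrices. It evaluates the extension of the received $X$ at a random point, outputs that claim and stops.
2. $\mathcal P$ sends $\sigma=H_nY$.
3. Run the test and set aside its claim on $X$. Merge its claim on $Y$ with the input claim. Together with $\sigma$, this is a tagged claim on $Y$.
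4. $\mathcal V$ sends a random $\gamma\in\mathbb F^m$, giving a tagged claim on $Y\gamma$.
5. Perform $\lambda$ sequential runs, each starting from this tagged claim. In a run, fold down to length $k$ and let $\mathcal P$ send the folded vector. The verifier checks the final tagged claim on it and samples $k/(2\lambda)$ independent positions.
6. Number all samples by $a\in[k/2]$. Let $g_a$ be the position and $\pi_a$ the map of its run. Define the $n/2$-row matrix $X'$ by $X'_{(a,u)}=X_{\pi_a(g_a,u)}$, and let $Y'=f(X')$. By (1), the sampled values are weighted claims on $Y'\gamma$. Reduce them to a claim on $Y'$.
7. Run `tsieve` on $X'$, obtaining a claim $\widetilde{X'}(r',r'')=v'$, where $r''$ corresponds to $u$.
8. Pull this claim back to $X$, as described next. Merge the result with the claim set aside in step 3.

For the pull-back, $\mathcal V$ sends a random $\eta\in\mathbb F^{m_0}$. For each run, $\mathcal P$ folds $X\eta$ using that run's shifts and the coefficient pairs $(1-r''_j,r''_j)$, and sends the resulting $k$ values. By (1), $v'\eta$ should equal the combination of the sampled entries with weights $\mathrm{eq}(r',a)$. The verifier checks this and evaluates the extension of each received vector at a random point.

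If a vector is the fold of $x$, its extension at $r$ is $\gamma_0\widetilde x(0,r)+\gamma_1\widetilde x(1,r\oplus\theta)$. A claim on it is therefore a weighted claim on $x$. So $d$ merges per run lead back to $X\eta$, and one more merge and a change of columns give a claim on $X$. The pull-back is thus a reduction.

## 5 `tdigits` and `tindex`: tests for non-arithmetic operations

To process $D$ instances, we put $\beta$ of them in each row, so $n=D/\beta$. Here $\beta=\mathrm{poly}(\lambda)$ is a power of two fixed in Section 7.2. If $D<\beta$, we use a single row.

### 5.1 Quadratic relations

Suppose $R$ is defined by $O(m_0+m)$ equations $Q_j=0$, each of degree at most two and with $O(1)$ terms. The verifier sends random $\tau$ and $\alpha$, and the parties run sumcheck on

$$\sum_i\mathrm{eq}(\tau,i)\sum_j\alpha_j\,Q_j(X_i,Y_i)=0.\tag{2}$$

If some row violates $R$, the left side is a nonzero polynomial in $(\tau,\alpha)$ of degree at most $\log n+1$. Hence this is a test. It costs $O(n(m_0+m))$ operations.

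### 5.2 `tdigits`: witnesses made of bits

Now let each instance have $O(1)$ field inputs and a unique witness of $O(\log W)$ bits. The relation consists of $O(1)$ quadratic equations in the inputs and in $O(1)$ public linear forms of the bits. We need two examples.

- *Binary decomposition:* $x=\sum_j2^jy_j$.
- *Division* of a word $x$ by a word $x'\ge1$: $x=qx'+z$ and $z+z'=x'-1$, where $q,z,z'$ are given by $w$ bits each.

The equations are tested by (2), applied to the inputs and linear forms. It remains to test that the witness entries are bits, without spending an operation on each bit.

Fix a constant $\varepsilon\in(0,1)$. Split each row into $O(\beta)$ chunks of $\ell=\lceil\varepsilon\log W\rceil$ entries, padding with zeros. Let $P_{i,c}$ be the polynomial of degree below $\ell$ whose values on $[\ell]$ form chunk $c$ of row $i$. The verifier sends fresh random $\tau$ and $\alpha$, and $\mathcal P$ sends

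$$Q(Z)=\sum_{i,c}\mathrm{eq}(\tau,i)\,\alpha_c\,P_{i,c}(Z)\big(P_{i,c}(Z)-1\big).\tag{3}$$

The verifier checks that $Q$ has degree below $2\ell$ and vanishes on $[\ell]$, then sends a random $\xi$. The parties run sumcheck on (3) at $Z=\xi$, using the $n\times O(\beta)$ matrix of values $P_{i,c}(\xi)$. These values are linear forms in the rows of $Y$. All resulting claims therefore reduce to one claim on $X$ and one on $Y$.

If $Y^*$ has an entry outside $\{0,1\}$, its polynomial (3) fails to vanish on $[\ell]$, except with small probability. It then differs from $Q$, and so differs from it at $\xi$, again except with small probability. Hence this is a test. We write `tdigits` for `tsieve` with this test.

### 5.3 `tindex`: data-dependent addresses

Fix $r\in\mathbb F^\mu$ with $\mu=O(\log W)$. An instance is a bit string $x\in\{0,1\}^\mu$, and its witness is $y=\mathrm{eq}(r,x)$. The test treats the $\beta$ slots of a row in parallel, so we describe one slot.

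The prover sends the integer matrix $N=H_nX$. Let $N_a$ be the sum of row $a$ of $H_n$, which is public. The verifier checks $0\le N_{aj}\le N_a$, and the statement $N=H_nX$ is merged into a claim on $X$. The true witnesses satisfy

$$\prod_i y_i^{(H_n)_{ai}}=\prod_j r_j^{N_{aj}}(1-r_j)^{N_a-N_{aj}}\qquad\text{for every }a,\tag{4}$$

with the convention $0^0=1$. The verifier computes the right sides itself.

The left sides are the outputs of the checksum circuit with additions replaced by multiplications. Over all slots, this circuit has $O(\lambda)$ layers and total size $O(D)$. We reduce (4) to a claim on $Y$ one layer at a time, as in [3, 4].

- The $K$ stage forms the values $1+K_{aj}(z_j-1)$ from its inputs $z$ and multiplies them in binary trees. Each of these layers is one sumcheck, and the extension of $K$ is computable in $\mathrm{poly}(\lambda)$ operations.
- A layer of $E$ is an elementwise product of $4\Delta$ vectors. Each selects entries of the preceding layer, or the constant one, by the same pattern in every block. Claims on these vectors are weighted claims on the preceding layer. The weights are tensor products of an $\mathrm{eq}$ vector with a vector of length at most $b$, so they are explicit and can be tabulated in linear time.

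The prover spends $O(D)+\mathrm{poly}(\lambda)$ operations on this circuit.

**Lemma 5.1.** This protocol is always complete. If no $r_j$ lies in $\{0,1\}$, it is a test.

*Proof.* Completeness follows from (4). If $N$ is wrong, it is also wrong in the field, and the claim on $X$ is false except with small probability.

Suppose $N$ is right and $y^*\ne y$ is near $y$. It suffices to show that $y^*$ violates (4). The right sides are nonzero, and no column of $H_n$ is zero. So (4) fails if $y^*$ has a zero entry. Otherwise, $(y_i^*/y_i)_i$ is a vector over the group $\mathbb F^\times$ with between $1$ and $t$ nontrivial entries. By Lemma 4.1, its checksum is nontrivial, so (4) fails again. ∎

We write `tindex` for `tsieve` with this test.

## 6 Putting everything together

### 6.1 Taxonomy of vector operations

Each instruction expands into $O(1)$ of the following steps on integer vectors. Each step reduces a claim on its result to claims on its operands.

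**Exact arithmetic.** Elementwise sums, differences and products use sumcheck. For a prefix sum, $\widetilde y(r)=\sum_jx_j\sum_{i\ge j}\mathrm{eq}(r,i)$. These weights can be tabulated in linear time, and they are explicit by dynamic programming over the bits.

For a batch of matrix products $C_h=A_hB_h$, run sumcheck on

$$\widetilde C(r_0,r_1,r_2)=\sum_{h,j}\mathrm{eq}(r_0,h)\,\widetilde A(h,r_1,j)\,\widetilde B(h,j,r_2).$$

The cost is linear in the sizes of the matrices [4].

**Digits and quotients.** Reduction modulo $2^w$ and digit extraction are linear forms in a binary decomposition. We add $2^w$ to a difference to make it nonnegative, and its top bit then gives a comparison. These steps, and division, use `tdigits`.

**Gather and scatter.** Decompose the addresses $a_i$ into bits and keep the relevant low bits. Write $e_r$ for the vector with entries $\mathrm{eq}(r,a_i)$.

For a scatter, $\widetilde y(r)=\sum_ix_i\,(e_r)_i$. Sumcheck gives claims on $x$ and $e_r$.

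For a gather, $\widetilde y(\rho)=\sum_jx_jh_j$, where $h_j=\sum_{i:\,a_i=j}\mathrm{eq}(\rho,i)$. Sumcheck gives claims on $x$ and $h$ at a random point $r$. Since $\widetilde h(r)=\widetilde{e_r}(\rho)$, the second is a claim on $e_r$.

In both cases, the prover tabulates the vectors in linear time. Then `tindex` reduces the claim on $e_r$ to one on the address bits, and `tdigits` reduces that to a claim on $a$.

**Bitwise operations and shifts.** For AND, split the words into $O(1)$ digits of $\lceil(\varepsilon/2)\log W\rceil$ bits. Gather from the table of all digit pairs, which has length $O(W^\varepsilon)$ and explicit extension $\sum_j2^jr_jr'_j$. The other Boolean operations are affine combinations of AND and the operands. A shift gathers a power of two from a table of length $O(w)$, then multiplies or divides.

### 6.2 Assembly of the proofs

The verifier evaluates the extension of each alleged output at a random point. The parties then process the vectors in reverse order. For each vector, they merge its outstanding claims and apply the corresponding reduction. They merge even a single claim, so the evaluation point is always uniformly random.

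The final claims concern inputs and explicit vectors. The verifier checks them directly.

## 7 Analysis

### 7.1 Security analysis

The first lemma is a version of the interleaved-code test of [14].

**Lemma 7.1.** If a tagged claim on $Y$ is far, then the induced tagged claim on $Y\gamma$ is far, except with probability $(t+1)/|\mathbb F|$ over a uniform $\gamma$.

*Proof.* Write the claim as $\Phi Y=V$, where $\Phi$ is $H_n$ with one extra row. Let $B=V-\Phi Y$. Call $\gamma$ *bad* if $B\gamma=\Phi e_\gamma$ for some $e_\gamma$ of weight at most $t$. Such an $e_\gamma$ is unique, and $\gamma=0$ is bad.

Choose a bad $\gamma_0$ for which the support $S$ of $e_{\gamma_0}$ is largest. The bad $\gamma$ with $e_\gamma$ supported in $S$ form a subspace. This subspace is proper. Otherwise, solving for each unit vector would give a matrix that differs from $Y$ only on $S$ and satisfies the claim. So these $\gamma$ have probability at most $1/|\mathbb F|$.

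If $S$ is empty, we are done. Otherwise, partition $\mathbb F^m$ into lines of direction $\gamma_0$. Consider a line containing a bad $\gamma$ whose $e_\gamma$ is not supported in $S$. If $\gamma+z\gamma_0$ is also bad, Lemma 4.1 gives

$$e_{\gamma+z\gamma_0}=e_\gamma+z\,e_{\gamma_0},$$

because the difference has weight at most $3t$ and zero checksum. This vector is nonzero somewhere outside $S$. By maximality, it must vanish somewhere in $S$. Each position of $S$ allows one value of $z$, so the line has at most $t$ bad points. ∎

**Lemma 7.2.** If the input to `fold` is far, so is its output, except with probability $2t^2/n$ plus a small term.

*Proof.* Let $\sigma$ be the input checksum. At most one vector $e$ of weight at most $2t$ satisfies $H_n(y+e)=\sigma$, and it is determined before $\theta$ is drawn. Say that $\theta$ *collides* if two positions in the support of $e$ fall in the same row of $G$. At most $t^2$ pairs of these positions lie in opposite halves. A collision therefore has probability at most $2t^2/n$. Assume there is none.

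If no matrix near $G$ has checksum $\sigma'$, the tagged claim on $G$ is far. Otherwise, let $G^*$ be the unique such matrix, which is fixed before step 3. Let $y^*$ be the corresponding vector of length $n$. It differs from $y$ in at most $2t$ positions.

Suppose $y^*$ satisfied the input claim. Then $y^*-y=e$. With no collision, the weight of $e$ equals the number of rows in which $G^*$ and $G$ differ, which is at most $t$. This contradicts farness.

So $y^*$ violates the input claim, and $G^*$ violates the merged claim except with small probability. The tagged claim on $G$ is then far. Lemma 7.1 completes the proof. ∎

**Theorem 7.3.** Let $R$ have unique witnesses and a test, and let the rows of $X$ lie in $\mathcal X$.

1. If every row has a witness and the input claim is true, the honest execution of `tsieve` outputs a true claim on $X$.
2. If some row has no witness, or the input claim is false for $f(X)$, then against any prover `tsieve` rejects or outputs a false claim on $X$, except with small probability.

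*Proof.* Part 1 holds because every step preserves true claims. We prove part 2 by induction on $n$.

In the base case, the checks cannot pass if the received matrix equals $X$, because witnesses are unique. If it differs from $X$, the output is false except with small probability.

Let $n>k$. We first show that, except with small probability, step 3 produces either a false claim on $X$ or a far claim on $Y$. This is immediate if no matrix near $Y$ has checksum $\sigma$. Otherwise, let $Y^*$ be the unique such matrix, which is fixed before the test.

- If some row of $(X,Y^*)$ violates $R$, the test gives a claim violated by $X$ or by $Y^*$.
- If all rows satisfy $R$, then every row has a witness and $Y^*=Y$. By assumption, $Y^*$ violates the input claim.

If $Y^*$ violates the merged claim, the tagged claim is far, since $Y^*$ was the only candidate. A false claim on $X$ survives the final merge. We may therefore assume farness, which step 4 preserves by Lemma 7.1.

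Consider one run of step 5, conditioned on everything before it. By Lemma 7.2, farness is lost with probability at most

$$\frac{2t^2}{2k}+\frac{2t^2}{4k}+\cdots\le\frac{2t^2}{k}=\frac1{16},$$

plus a small term. If it is preserved, any vector that passes the verifier's check is wrong in more than $t$ positions. The $k/(2\lambda)=2k/t$ samples miss all of them with probability at most $e^{-2}$.

Each run therefore fails with probability below $1/2$, and all runs fail with probability at most $2^{-\lambda}$. Hence, except with small probability, the claim on $Y'$ is false. By induction so is the claim on $X'$, and step 8 gives a false claim on $X$. There are at most $\lambda$ levels, so the total error is small. ∎

### 7.2 Overhead analysis

At a level with $n$ rows, the prover runs one test, computes $H_nY$, makes $O(1)$ passes over the matrices and copies $n/2$ rows. Its remaining work on long vectors involves at most two columns and takes $n\cdot\mathrm{poly}(\lambda)$ operations. The same bound covers tabulating the rows of $H_n$ in Section 5.3.

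This polynomial does not depend on the row length. We choose $\beta$ to exceed it, so the remaining work is $O(1)$ per instance. Apart from the test, a level also needs $(m_0+m)\,\mathrm{poly}(\lambda)$ communication and operations by each party. The base case adds at most $k$ evaluations of $R$.

**Lemma 7.4.** On $D$ instances whose witnesses are given, with bits packed into words, `tdigits` and `tindex` take $O(D)+W^\varepsilon\mathrm{poly}(\lambda)$ prover operations. Their communication and verifier time are $\mathrm{poly}(\lambda)$.

*Proof.* Consider the top level. Checksums cost $O(D)+\mathrm{poly}(\lambda)$ by Lemma 4.1, applied to each slot. Passes over the $O(D)$ field entries are linear.

The bit matrices consist of $O(D)$ chunks, each taking one of $2^\ell=O(W^\varepsilon)$ values. To multiply by a vector on the right, tabulate the contribution of every value at every chunk position, and use one lookup per chunk. The linear forms and the values $P_{i,c}(\xi)$ are obtained in the same way.

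To multiply on the left, or to compute (3), first total the weights of equal chunks at each position, and then process each value once. All these tables cost $W^\varepsilon\mathrm{poly}(\lambda)$.

The sumchecks in both tests act on $O(D)$ field elements in total. The number of instances halves at each level, which gives the prover bound. Rows have $\mathrm{poly}(\lambda)$ entries, which gives the other bounds. ∎

### 7.3 Main theorems

To obtain error $2^{-\lambda}$ below, we run the constructions with a power of two that is a sufficiently large constant factor above $\lambda$.

**Theorem 7.5 (batch verification).** There is a constant $C$ such that the following holds. Let $D\ge2$, $\lambda\ge\log D$ and $|\mathbb F|\ge2^{C\lambda}$. Let a fan-in-two arithmetic circuit of size $s$ over $\mathbb F$ accept an instance and a witness when its outputs vanish. Assume that each instance has at most one witness.

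Then the statement that $D$ given instances all have witnesses has a public-coin interactive proof with perfect completeness and soundness error $2^{-\lambda}$, in which:

- the prover, given the witnesses, uses $O(Ds)$ operations;
- the communication is $s\cdot\mathrm{poly}(\lambda)$ field elements;
- the verifier uses $s\cdot\mathrm{poly}(\lambda)$ operations and one pass over the instances.

*Proof.* Pad $D$ to a power of two by repeating instances. Extend each witness by all gate values. The extended witness is still unique, and it is characterized by $O(s)$ quadratic equations with $O(1)$ terms each.

Run `tsieve` with the test of Section 5.1, starting from a claim at the origin whose value the prover supplies. The verifier checks the output claim on the instances. Theorem 7.3 gives completeness and soundness.

By Section 7.2, the prover uses $\sum_jO(Ds/2^j)+s\cdot\mathrm{poly}(\lambda)$ operations. If the second term dominates, then $D\le\mathrm{poly}(\lambda)$, and the prover sends all the witnesses instead. ∎

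**Theorem 7.6 (vector programs).** For all constants $c\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds. Let a vector program have $L$ instructions, size $W\ge2$ and word length $w\le c\log W$. Let $\lambda\ge\log W$, and let $p\ge2^{C\lambda}$ be a public prime.

Then correctness of the outputs has a public-coin interactive proof over $\mathbb F_p$ with perfect completeness and soundness error $2^{-\lambda}$, in which:

- the prover uses $O(W)+LW^\varepsilon\mathrm{poly}(\lambda)$ operations, beyond computing the matrix products over the integers;
- the communication is $L\cdot\mathrm{poly}(\lambda)$ field elements;
- the verifier uses $L\cdot\mathrm{poly}(\lambda)$ operations, plus one linear-time evaluation of the extension of each input and output.

*Proof.* Use the protocol of Section 6.2. Every step is perfectly complete.

For soundness, fix the vectors of the true execution. A wrong output gives a false initial claim, except with small probability. Each point $r$ passed to `tindex` is uniformly random, so the condition of Lemma 5.1 also fails only with small probability.

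By Theorem 7.3 and Section 6.1, each step then preserves the existence of a false claim, except with small probability. The verifier detects this claim at the end. There are $O(L)$ steps and $L\le W\le2^\lambda$, so the enlarged security parameter gives total error at most $2^{-\lambda}$.

By Lemma 7.4, each instruction costs time linear in its size, plus $W^\varepsilon\mathrm{poly}(\lambda)$. Merging $q$ claims on a vector costs $O(q)$ times its length. We charge this to the steps that produced the claims, each of which has the vector as an operand. There are $O(L)$ such claims in all, and the bounds follow. ∎

**Corollary 7.7.** Fix constants $\varepsilon,c>0$. Every vector program with $O(\log W)$-bit words and $L\le W^{1-\varepsilon}$ has an interactive proof with soundness error $W^{-c}$ and $L\cdot\mathrm{polylog}\,W$ bits of communication. Beyond computing the matrix products, the prover takes $O(W)$ word-RAM time. In particular, the following have proofs with inverse-polynomial soundness error.

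1. **Parallel RAMs.** Let a fixed concurrent-read, exclusive-write PRAM program use $P$ processors, $O(P)$ words of $O(\log P)$ bits, and $T\le\mathrm{poly}(P)$ steps. The prover takes $O(PT)$ time, and the communication is $T\cdot\mathrm{polylog}\,P$.
2. **Fixed-point transformers.** Let $M$ count the parameters and activations, including attention scores and logits. Assume $O(\log M)$-bit values and $\Lambda\le M^{1-\varepsilon}$ layers. Let each layer consist of $O(1)$ batched matrix products, elementwise word operations, lookups, row sums and row maxima. Assume that each weight matrix is used $O(1)$ times and that each function table is no longer than the tensor it acts on. The prover takes $O(M)$ time beyond the exact matrix products, and the communication is $\Lambda\cdot\mathrm{polylog}\,M$.

*Proof.* Apply Theorem 7.6 with $\varepsilon/2$, with $\lambda=\Theta(\log W)$, and with a prime of $O(\log W)$ bits. Field operations then take constant time.

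A PRAM step is simulated by $O(1)$ vector instructions of length $O(P)$. Each line of the program is executed under a mask. Reads are gathers, and writes scatter the difference between the new and old values. Hence $W=\Theta(PT)$ and $L=O(T)$, so the program is wide.

In a transformer, lookups, transpositions and broadcasts are gathers, and row sums are scatters. A row maximum takes $O(\log M)$ instructions of geometrically decreasing size. Hence $W=\Theta(M)$ and $L=O(\Lambda\log M)$, so this program is also wide. ∎

The digit-wise exponentiation of zkLLM fits part 2. Its tolerance-based normalization must be replaced by a deterministic rule, such as integer division by the row sum.

## 8 Related works

**Verifiable inference.** zkLLM [1] and Sable [2] commit to intermediate tensors. Papini and Haböck [19] reduce the extra commitments of a lookup to its multiplicities. Soukhanov [18] handles indexed lookups with one table-sized commitment, to the vector called $h$ in Section 6.1. Sending that vector in the clear would remove the commitment, at a communication cost equal to the table length. Our reduction from addressing to products of address bits follows the one-hot approach of Setty and Thaler [17], who commit to the address encodings. Linear-time commitments [20] give linear-time provers with computational soundness.

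**Batch verification.** The use of checksums to bind a prover near a unique reference is due to Reingold, Rothblum and Rothblum [7], as is recursive subsampling for unique witnesses [8]. Rothblum and Rothblum [9], building on [21], introduced randomly permuted folding and reached polylogarithmic overhead in communication. Berger, Goyal, Hong and Kalai [10] developed the row-wise distance version. `tsieve` follows this outline, and its contribution is the linear running time. Its communication is measured by the size of one checking circuit, whereas for shallow relations [9] measures it by the witness length. Dropping uniqueness would imply statistical witness indistinguishability for NP [23].

**Other techniques.** Layered expander encodings go back to Spielman [13]. Changing codes by a sumcheck is the code switching of Ron-Zewi and Rothblum [15]. Equation (3) uses Gruen's univariate skip [16], and our tabulation of chunks is the Four Russians method. Checking many exponentiations through their products is due to Bellare, Garay and Rabin [22]. To our knowledge, using one sparse-error checksum in both the additive and multiplicative groups to obtain a lookup is new.

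## 9 Conclusion

For wide vector programs on logarithmic-size words, rounding and data-dependent addressing can be proved with constant prover overhead, polylogarithmic communication per instruction and no cryptographic assumption. The same method batches unique-witness statements in a linear number of field operations.

The verifier reads each input through a single multilinear evaluation. This is the interface used by zero-knowledge compilers such as Hyrax [24], though we have not analysed that composition. Two problems remain open: reducing the polylogarithmic factors to practical size, and charging a gather only for the cells it reads.

## References

1. H. Sun, J. Li, H. Zhang. zkLLM: Zero knowledge proofs for large language models. CCS 2024.
2. T. Solberg. Sable: A small-field sumcheck argument for bit-exact inference of large language models. arXiv:2611.14083.
3. S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: Interactive proofs for muggles. STOC 2008.
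4. J. Thaler. Time-optimal interactive proofs for circuit evaluation. CRYPTO 2013.
5. T. Xie, J. Zhang, Y. Zhang, C. Papamanthou, D. Song. Libra: Succinct zero-knowledge proofs with optimal prover computation. CRYPTO 2019.
6. Z. Ghodsi, T. Gu, S. Garg. SafetyNets: Verifiable execution of deep neural networks on an untrusted cloud. NeurIPS 2017.
7. O. Reingold, G. Rothblum, R. Rothblum. Constant-round interactive proofs for delegating computation. STOC 2016.
8. O. Reingold, G. Rothblum, R. Rothblum. Efficient batch verification for UP. CCC 2018.
9. G. Rothblum, R. Rothblum. Batch verification and proofs of proximity with polylog overhead. TCC 2020.
10. B. Berger, R. Goyal, M. Hong, Y. Kalai. Efficiently batching unambiguous interactive proofs. arXiv:2510.19075.
11. C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. JACM, 1992.
12. M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. STOC 2002.
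13. D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory, 1996.
14. S. Ames, C. Hazay, Y. Ishai, M. Venkitasubramaniam. Ligero: Lightweight sublinear arguments without a trusted setup. CCS 2017.
15. N. Ron-Zewi, R. Rothblum. Local proofs approaching the witness length. FOCS 2020.
16. A. Gruen. Some improvements for the PIOP for ZeroCheck. ePrint 2024/108.
17. S. Setty, J. Thaler. Twist and Shout: Faster memory checking arguments via one-hot addressing and increments. ePrint 2025/105.
18. L. Soukhanov. Logup*: Faster, cheaper logup argument for small-table indexed lookups. ePrint 2025/946.
19. S. Papini, U. Haböck. Improving logarithmic derivative lookups using GKR. ePrint 2023/1284.
20. A. Golovnev, J. Lee, S. Setty, J. Thaler, R. Wahby. Brakedown: Linear-time and field-agnostic SNARKs for R1CS. CRYPTO 2023.
21. G. Rothblum, S. Vadhan, A. Wigderson. Interactive proofs of proximity: Delegating computation in sublinear time. STOC 2013.
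22. M. Bellare, J. Garay, T. Rabin. Fast batch verification for modular exponentiation and digital signatures. EUROCRYPT 1998.
23. N. Bitansky, C. Kamath, O. Paneth, R. Rothblum, P. Vasudevan. Batch proofs are statistically hiding. STOC 2024.
24. R. Wahby, I. Tzialla, a. shelat, J. Thaler, M. Walfish. Doubly-efficient zkSNARKs without trusted setup. IEEE S&P 2018.
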